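\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\bm{1}}

\begin{document}
\title{A Short Proof of the Linear Convergence of PDHCG for Fisher Market Equilibrium Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Linear Convergence of PDHCG}
\institute{}
\maketitle

\begin{abstract}
Equilibria of very large Fisher markets can be computed by the restarted
primal--dual method PDHCG. Liu, Huang, Li, Ge and Ye showed that it converges
linearly from every starting point. Their argument passes through a lifted
program, a quadratic model of that program, two KKT error bounds, and an
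external theorem that turns such bounds into quadratic growth of the smoothed
duality gap. We give a short, self-contained proof that needs none of these.
Quadratic growth follows by evaluating the gap at one explicit point, obtained
by rescaling the columns of an equilibrium allocation. The same proof covers
the PDHG variant with auxiliary utility variables. We also determine how the
growth constant in the original statement has to be read.
\end{abstract}

\section{Introduction}
The Fisher market is one of the oldest models in which equilibrium prices were
studied algorithmically. It has $n$ consumers and $m$ divisible goods, each in
unit supply. Consumer $i$ has a budget $w_i>0$ and values a bundle
$x_i\in\mathbb{R}^m_+$ at $u_i^Tx_i$, where $u_i\ge0$. Eisenberg and
Gale~\cite{eg} identified the equilibrium allocations with the solutions of
\begin{equation}\label{eq:eg}
 \max_{x\ge0}\ \sum_{i\in[n]}w_i\log(u_i^Tx_i)
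 \qquad\text{s.t.}\qquad \sum_{i\in[n]}x_{ij}=1,\quad\forall j\in[m],
\end{equation}
and the equilibrium prices with the multipliers of the equality constraints.

Combinatorial~\cite{dpsv} and interior-point~\cite{ye} algorithms
solve~\eqref{eq:eg} in polynomial time. For larger markets, Gao and
Kroer~\cite{gk} proved that projected gradient methods converge linearly.
In 2025, Liu, Huang, Li, Ge and Ye~\cite{source} solved instances with ten
million consumers on a GPU, using the restarted primal--dual hybrid conjugate
gradient method (PDHCG). Their main theorem \cite[Theorem~1]{source} says that
every sufficiently long inner loop halves the distance to the set of
equilibria.

The difficult part of that theorem is the quadratic growth of the smoothed
duality gap. To establish it, Liu et al.\ add utility variables, replace the
objective by its second-order Taylor polynomial, and invoke the sharpness of
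the resulting piecewise linear KKT residual. They then transfer this error
bound to the logarithmic objective, extend it by compactness, and eliminate
the added variables. Finally, they apply a theorem from another paper which
derives quadratic growth from a KKT error bound. \emph{Can quadratic growth be
read off directly from the market instead?}

\subsubsection{Our Contributions.}
We show that it can.
\begin{itemize}
\item[1.] \emph{A Direct Proof.} Given any prices, take an equilibrium
allocation, scale down every overpriced good, and scale up every underpriced
good. This gains a first-order term in the gap at a second-order cost, and so
controls the error in the prices. The curvature of the logarithm and Hoffman's
inequality control the error in the allocation. No KKT residual appears. We
include short proofs of Hoffman's inequality and of the basic estimate for the
inner loop, so that only textbook convexity and the KKT conditions are assumed.
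\item[2.] \emph{The Full Statement.} Theorem~\ref{thm:main} has the step-sizes,
restart condition and factor $1/2$ of~\cite{source}, for every starting point
and every smoothing parameter. It requires neither a unique allocation nor
strict complementarity.
\item[3.] \emph{The Growth Constant.} The restart condition in~\cite{source}
involves an unspecified growth constant. We show that every valid constant
gives the factor $1/\sqrt2$ and that half of a valid constant gives $1/2$.
An example shows that not every valid constant gives $1/2$.
\end{itemize}

\subsubsection{Further Related Work.}
The smoothed gap is due to Tran-Dinh, Fercoq and Cevher~\cite{tfc}.
Fercoq~\cite{fercoq} introduced its quadratic growth and used it to analyze
restarts; see also Applegate et al.~\cite{ahll} and Lu and Yang~\cite{ly}.
Section~\ref{sec:restart} is this standard argument, which is also the one
in~\cite{source}, together with the estimate of Chambolle and Pock~\cite{cp}.
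Our simplification lies in Section~\ref{sec:growth}.

Treating the primal and dual parts of the gap separately is
standard~\cite{fercoq,ly}. For the allocation, Gao and Kroer~\cite{gk} already
combined Hoffman's inequality~\cite{hoffman} with the curvature of the
logarithm. For the prices, the closest idea is that of Nan, Gao and Kroer
\cite[Lemma~3]{ngk}. They prove quadratic growth of the unsmoothed dual
objective by freezing the equilibrium spending, which amounts to testing the
allocation $x^\star_{ij}p^\star_j/p_j$. Our comparison point is a damped,
linear version of theirs. The damping pays for the smoothing penalty and
allows zero or negative prices, which PDHCG does not exclude.

More recently, Ding, Lu and Yang~\cite{dly} proved that metric subregularity,
growth of the augmented Lagrangians and growth of a localized smoothed gap are
locally equivalent. Li et al.~\cite{cqp} characterized local growth for conic
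quadratic programs by a primal and a dual error bound. Both papers treat broad
problem classes and verify their conditions near strictly complementary
solutions. The argument below uses the market structure, and holds at once on
every bounded set and for every optimal center.

\subsubsection{Organization.}
Section~\ref{sec:method} recalls the algorithm, and Section~\ref{sec:analysis}
contains the whole proof. Section~\ref{sec:pdhg} treats the PDHG variant, and
Section~\ref{sec:example} gives the example concerning the growth constant.
Section~\ref{sec:conclusion} concludes.

\section{Primal--Dual Hybrid Conjugate Gradient Method}\label{sec:method}
We work under the standing assumption of~\cite{source}.
\begin{assumption}\label{ass}
The utility matrix $(u_{ij})$ has no zero row and no zero column.
\end{assumption}
All norms are Euclidean, with matrices regarded as vectors. The map
$Ax=\sum_i x_i$ has operator norm $L=\sqrt n$. The Lagrangian
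of~\eqref{eq:eg} is
\[
 \cL(x,p)=-\sum_{i\in[n]}w_i\log(u_i^Tx_i)+\langle p,Ax-\one\rangle,
 \qquad z=(x,p)\in\cZ=\mathbb{R}_+^{n\times m}\times\mathbb{R}^m,
\]
where $-\log0=+\infty$. Its set of saddle points is denoted by $\cZ^\star$.
This is a nonempty polytope, described in Fact~\ref{fact} below.

An inner loop starts from $z^0\in\cZ$, sets $x^{-1}=x^0$ as in~\cite{cp}, and
computes
\begin{equation}\label{eq:step}
\begin{aligned}
 p^{k+1}&=p^k+\sigma\bigl(A(2x^k-x^{k-1})-\one\bigr),\\
 x^{k+1}&=\mathop{\arg\min}_{x\ge0}\ \cL(x,p^{k+1})+\frac1{2\tau}\|x-x^k\|^2
\end{aligned}
\end{equation}
for $k=0,\dots,K-1$. We write $z^{\ell,k}$ for the iterates of the $\ell$-th
inner loop. The next loop starts from the average
$z^{\ell+1,0}=\frac1K\sum_{k=1}^Kz^{\ell,k}$. As in the analysis
of~\cite{source}, the minimization in~\eqref{eq:step} is exact and
$\sigma=\tau=1/(2L)$.

\section{Convergence Analysis}\label{sec:analysis}
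We first fix the measure of progress. Call $\hat z=(\hat x,\hat p)\in\cZ$ a
\emph{comparison point} if $\cL(\hat x,\hat p)$ is finite.

\begin{definition}
Put $Q(z,\hat z)=\cL(x,\hat p)-\cL(\hat x,p)$. For $\xi>0$, the smoothed
duality gap with center $z^\star$ is
\[
 G_\xi(z;z^\star)=\sup_{\hat z}
 \Bigl\{Q(z,\hat z)-\frac\xi2\|\hat z-z^\star\|^2\Bigr\},
\]
where $\hat z$ ranges over the comparison points.
\end{definition}

\begin{definition}
A number $\alpha>0$ is a growth constant for $G_\xi$ on $S\subseteq\cZ$ if
\[
 G_\xi(z;z^\star)\ge\alpha\,\dist(z,\cZ^\star)^2,
 \qquad\forall z\in S,\ z^\star\in\cZ^\star.
\]
\end{definition}

Every bounded subset of $\cZ$ lies in one of the sets
$S_R=\{z\in\cZ:\dist(z,\cZ^\star)\le R\}$. Proposition~\ref{prop:growth},
whose proof does not involve the algorithm, supplies a growth constant on each
of them.

\subsection{Linear Convergence}\label{sec:restart}
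All that we need about the inner loop is the following form of
\cite[Theorem~1]{cp}.

\begin{lemma}\label{lem:energy}
For every comparison point $\hat z$ and every $k\in[K]$,
\[
 \sum_{\nu=1}^kQ(z^\nu,\hat z)+\frac{3L}4\|z^k-\hat z\|^2\le L\|z^0-\hat z\|^2.
\]
\end{lemma}
\begin{proof}
Let $\Delta^k=x^k-x^{k-1}$ and
$E_k=L\|z^k-\hat z\|^2+L\|\Delta^k\|^2+\langle p^k-\hat p,A\Delta^k\rangle$.
The $x$-step minimizes a $2L$-strongly convex function, and the $p$-step says
that $Ax^{k+1}-\one=2L(p^{k+1}-p^k)+A(\Delta^{k+1}-\Delta^k)$. Therefore
\begin{align*}
 \cL(x^{k+1},p^{k+1})-\cL(\hat x,p^{k+1})
 &\le L\bigl(\|x^k-\hat x\|^2-\|x^{k+1}-\hat x\|^2-\|\Delta^{k+1}\|^2\bigr),\\
 \cL(x^{k+1},\hat p)-\cL(x^{k+1},p^{k+1})
 &=L\bigl(\|p^k-\hat p\|^2-\|p^{k+1}-\hat p\|^2-\|p^{k+1}-p^k\|^2\bigr)\\
 &\qquad+\langle\hat p-p^{k+1},A(\Delta^{k+1}-\Delta^k)\rangle.
\end{align*}
Adding these and using $\|A\|=L$ gives
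\begin{align*}
 Q(z^{k+1},\hat z)&\le E_k-E_{k+1}+\langle p^{k+1}-p^k,A\Delta^k\rangle
 -L\|\Delta^k\|^2-L\|p^{k+1}-p^k\|^2\\
 &\le E_k-E_{k+1}.
\end{align*}
Now sum over the iterations. We have $E_0=L\|z^0-\hat z\|^2$, and
$E_k\ge\frac{3L}4\|z^k-\hat z\|^2$ because
$|\langle p^k-\hat p,A\Delta^k\rangle|\le L\|\Delta^k\|^2+\frac L4\|p^k-\hat p\|^2$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\xi>0$ and $z^{0,0}\in\cZ$, and write
$d_\ell=\dist(z^{\ell,0},\cZ^\star)$. Then $G_\xi$ has a growth constant
$\alpha_\xi$ on $S_{2d_0}$ such that $K\ge\max\{4L/\xi,\,4L/\alpha_\xi\}$
implies
\begin{equation}\label{eq:half}
 \dist(z^{\ell+1,0},\cZ^\star)\le\frac12\dist(z^{\ell,0},\cZ^\star),
 \qquad\forall\ell\ge0.
\end{equation}
More precisely, if $\alpha$ is any growth constant on $S_{2d_0}$ and
$K\ge\max\{4L/\xi,\,4L/\alpha\}$, then
\begin{equation}\label{eq:rate}
 d_{\ell+1}^2\le\frac{2L}{K\alpha}\,d_\ell^2,\qquad\forall\ell\ge0,
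\end{equation}
and one may take $\alpha_\xi=\alpha/2$.
\end{theorem}
\begin{proof}
A growth constant $\alpha$ exists by Proposition~\ref{prop:growth}. Suppose
that $d_\ell\le d_0$, and let $z^\star$ be the saddle point nearest to
$z^{\ell,0}$. Since $Q(\cdot,z^\star)\ge0$, Lemma~\ref{lem:energy} gives
$\|z^{\ell,k}-z^\star\|\le2d_\ell$ for all $k$. Hence the average
$z^{\ell+1,0}$ lies in $S_{2d_0}$. Since $Q(\cdot,\hat z)$ is convex and
$K\ge4L/\xi$, the lemma also gives
\[
 Q(z^{\ell+1,0},\hat z)\le\frac LK\|z^{\ell,0}-\hat z\|^2
 \le\frac{2L}Kd_\ell^2+\frac\xi2\|\hat z-z^\star\|^2
\]
for every comparison point. Thus
$\alpha d_{\ell+1}^2\le G_\xi(z^{\ell+1,0};z^\star)\le\frac{2L}Kd_\ell^2$.
In particular $d_{\ell+1}\le d_0$, so~\eqref{eq:rate} follows by induction.
Finally, $\alpha_\xi=\alpha/2$ is also a growth constant, and
$K\ge4L/\alpha_\xi$ makes the factor in~\eqref{eq:rate} at most $1/4$.
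\qed
\end{proof}

\begin{remark}\label{rem:constant}
The first assertion is \cite[Theorem~1]{source}, where $\alpha_\xi$ is
introduced only as some growth constant. The computation given there
yields~\eqref{eq:rate} with $\alpha=\alpha_\xi$, so it halves the
\emph{squared} distance. Section~\ref{sec:example} shows that~\eqref{eq:half}
would be false if $\alpha_\xi$ were allowed to be an arbitrary growth constant.
\end{remark}

\subsection{Quadratic Growth}\label{sec:growth}
It remains to prove the following.

\begin{proposition}\label{prop:growth}
For all $\xi>0$ and $R\ge0$, the gap $G_\xi$ has a growth constant on $S_R$.
\end{proposition}

We use two classical facts. The first describes the equilibria~\cite{eg}.

\begin{fact}\label{fact}
Problem~\eqref{eq:eg} has a solution, and all solutions give consumer $i$ the
same utility $t_i^\star>0$. Put $s_i(x)=u_i^Tx_i/t_i^\star$ and
$p_j^\star=\max_i w_iu_{ij}/t_i^\star$. Then
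\[
 \cZ^\star=\cX^\star\times\{p^\star\},\qquad
 \cX^\star=\{x\ge0: Ax=\one,\ s(x)=\one\}.
\]
The slacks $r_{ij}=p_j^\star-w_iu_{ij}/t_i^\star\ge0$ satisfy
$r_{ij}x_{ij}^\star=0$ for all $x^\star\in\cX^\star$.
\end{fact}
\begin{proof}
The feasible set is compact, and the uniform allocation gives every consumer
positive utility. So solutions exist and have positive utilities. These are
unique by strict concavity of the logarithm, and hence the solution set is
$\cX^\star$. As the constraints are linear, each solution $x^\star$ has a KKT
multiplier $p$, and the saddle points are exactly these pairs. The KKT
conditions say that $p_j\ge w_iu_{ij}/t_i^\star$, with equality if
$x_{ij}^\star>0$. Every good has a buyer, so $p=p^\star$.
\qed
\end{proof}

The second is a case of Hoffman's inequality~\cite{hoffman}. The proof is a
compactness version of the familiar argument with sign-consistent kernel
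vectors; compare \cite[Section~3]{dnv}.

\begin{lemma}\label{lem:hoffman}
Let $B$ be a linear map and let $P=\{x\in\mathbb{R}^N_+:Bx=b\}$ be nonempty.
There is $\gamma>0$ such that $\|Bx-b\|\ge\gamma\,\dist(x,P)$ for all $x\ge0$.
\end{lemma}
\begin{proof}
Let $x\ge0$ lie outside $P$, and let $\pi$ be its nearest point in $P$.
Consider the closed cone $C=\{(\lambda_k(x_k-\pi_k))_{k\in[N]}:\lambda\ge0\}$.
If $0\ne v\in C$ and $\varepsilon>0$ is small, then $\pi+\varepsilon v$ lies
coordinatewise between $\pi$ and $x$. It is thus nonnegative and strictly
closer to $x$ than $\pi$ is, which forces $Bv\ne0$. Hence $\|Bv\|$ has a
positive minimum $\gamma_C$ over the unit vectors of $C$, and
$\|Bx-b\|=\|B(x-\pi)\|\ge\gamma_C\|x-\pi\|$. The cone depends only on the signs
of $x-\pi$, so finitely many cones occur. Take the least $\gamma_C$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:growth}]
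Fix $z^\star=(x^\star,p^\star)\in\cZ^\star$ and $z=(x,p)\in S_R$. We may assume
$s(x)>0$, since otherwise $G_\xi(z;z^\star)=+\infty$. Write
\[
 e=Ax-\one,\qquad q=p-p^\star,\qquad W=\sum_iw_i,\qquad h(s)=s-1-\log s.
\]
By Taylor's theorem,
\begin{equation}\label{eq:taylor}
 h(s)=\frac{(s-1)^2}{2\zeta^2}\quad\text{for some $\zeta$ between $1$ and $s$.}
\end{equation}
Substituting $p_j^\star=r_{ij}+w_iu_{ij}/t_i^\star$ into
$\langle p^\star,Ax-\one\rangle=\sum_{i,j}p_j^\star(x_{ij}-x_{ij}^\star)$ gives
the identity
\begin{equation}\label{eq:D}
 D(x):=\cL(x,p^\star)-\cL(x^\star,p^\star)
 =\sum_iw_i\,h(s_i(x))+\langle r,x\rangle,
\end{equation}
valid for every allocation with positive utilities. Since $\cL$ is affine in
the prices,
\begin{equation}\label{eq:Q}
 Q(z,\hat z)=D(x)+\langle\hat p-p^\star,e\rangle
 -D(\hat x)-\langle q,A\hat x-\one\rangle.
\end{equation}

For $\theta>0$ with $\theta R\le1/2$, we choose the comparison point
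\begin{equation}\label{eq:test}
 \hat x_{ij}=(1-\theta q_j)\,x_{ij}^\star,\qquad \hat p=p^\star+e/\xi.
\end{equation}
Each entry of $x^\star$ is multiplied by a factor within $\theta\|q\|\le1/2$
of $1$. Hence $\hat x\ge0$, $\langle r,\hat x\rangle=0$ and
$|s_i(\hat x)-1|\le\theta\|q\|$. By~\eqref{eq:taylor} and~\eqref{eq:D}, and
because each column of $x^\star$ is nonnegative with sum one,
\[
 D(\hat x)\le2W\theta^2\|q\|^2,\qquad A\hat x-\one=-\theta q,\qquad
 \|\hat x-x^\star\|\le\theta\|q\|.
\]
Inserting these into~\eqref{eq:Q} and subtracting
$\frac\xi2\|\hat z-z^\star\|^2$, we obtain
\begin{equation}\label{eq:key}
 G_\xi(z;z^\star)\ge D(x)+\frac{\|e\|^2}{2\xi}
 +\Bigl(\theta-\frac{4W+\xi}2\,\theta^2\Bigr)\|q\|^2.
\end{equation}

Take $\theta=1/(4W+\xi+2R)$, so that the last term is at least
$\frac\theta2\|q\|^2$. On $S_R$ we have
$s_i(x)\le M:=1+R\max_l\|u_l\|/t_l^\star$. So~\eqref{eq:taylor}
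and~\eqref{eq:D} give $D(x)\ge\frac{\min_iw_i}{2M^2}\|s(x)-\one\|^2$.
Lemma~\ref{lem:hoffman}, applied to $P=\cX^\star$, gives
$\|s(x)-\one\|^2+\|e\|^2\ge\gamma^2\dist(x,\cX^\star)^2$. As
$\dist(z,\cZ^\star)^2=\dist(x,\cX^\star)^2+\|q\|^2$, we conclude that
\[
 G_\xi(z;z^\star)\ge\frac12\min\Bigl\{\frac{\gamma^2\min_iw_i}{M^2},\
 \frac{\gamma^2}\xi,\ \frac1{4W+\xi+2R}\Bigr\}\dist(z,\cZ^\star)^2.
\]
The constant depends on neither $z$ nor $z^\star$.
\qed
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. The next two sections are
supplements to it.

\section{Extension to the PDHG Formulation}\label{sec:pdhg}
Liu et al.\ also apply the same restarted iteration to the Lagrangian
\begin{equation}\label{eq:lift}
 -\sum_iw_i\log t_i+\langle p,Ax-\one\rangle+\langle y,t-Ux\rangle,
 \qquad Ux=(u_i^Tx_i)_i,
\end{equation}
with primal variables $x\ge0$, $t>0$ and dual variables $(p,y)$. By the KKT
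conditions, its saddle points are the points
$(x^\star,t^\star,p^\star,y^\star)$ with $x^\star\in\cX^\star$ and
$y_i^\star=w_i/t_i^\star$.

\begin{corollary}
Proposition~\ref{prop:growth} and Theorem~\ref{thm:main} hold
for~\eqref{eq:lift}, with $L$ the norm of the map $(x,t)\mapsto(Ax,t-Ux)$.
\end{corollary}
\begin{proof}
Section~\ref{sec:restart} uses only convexity and the norm of the constraint
map, so it suffices to prove growth. Put $e=(Ax-\one,t-Ux)$ and
$q=(p-p^\star,y-y^\star)$. Identity~\eqref{eq:D} becomes
$D(x,t)=\sum_iw_ih(t_i/t_i^\star)+\langle r,x\rangle$. Keep $\hat x$ as
in~\eqref{eq:test}, and set
\[
 \hat t=U\hat x-\theta(y-y^\star),\qquad
 (\hat p,\hat y)=(p^\star,y^\star)+e/\xi.
\]
The constraint residual at $(\hat x,\hat t)$ is again $-\theta q$, and
$|\hat t_i/t_i^\star-1|\le(1+1/t_i^\star)\theta\|q\|$. Hence there is
$\kappa\ge1$, depending only on $t^\star$, such that $\kappa\theta\|q\|$ bounds
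both $|\hat t_i/t_i^\star-1|$ and $\|(\hat x,\hat t)-(x^\star,t^\star)\|$. With
$\theta=\kappa^{-2}/(4W+\xi+2R)$, the derivation of~\eqref{eq:key} gives
\[
 G_\xi\ge D(x,t)+\frac{\|e\|^2}{2\xi}+\frac\theta2\|q\|^2.
\]
On $S_R$ we have $t_i\le t_i^\star+R$, so by~\eqref{eq:taylor} the term
$D(x,t)$ is at least a fixed positive multiple of $\|t-t^\star\|^2$. Now apply
Lemma~\ref{lem:hoffman} to the system $Ax=\one$, $t-Ux=0$, $t=t^\star$.
\qed
\end{proof}

\section{An Example on the Growth Constant}\label{sec:example}
We justify the last sentence of Remark~\ref{rem:constant}. Let $n=m=4$, let
the utility matrix be the identity $I$, and give every consumer the budget
$w\le1/216$. Then $L=2$, $x^\star=I$, $p^\star=w\one$, and $r_{ij}=w$ for
$i\ne j$. Take $\xi=2/3$ and $R=w/2$.

First, $\alpha=2/3$ is a growth constant on $S_R$. Indeed, with
$\mu=\sum_{i\ne j}x_{ij}$, we have $D(x)\ge w\mu$ and
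$\|e\|^2\ge\|x-x^\star\|^2-2R\mu$. So~\eqref{eq:key} with $\theta=3/2$ gives
\[
 G_\xi(z;z^\star)\ge\tfrac34\|x-x^\star\|^2+\bigl(\tfrac34-18w\bigr)\|q\|^2
 \ge\tfrac23\|z-z^\star\|^2.
\]
Thus $K=12$ equals $\max\{4L/\xi,\,4L/\alpha\}$.

Start from $x^0=I$ and $p^0=(w+\varepsilon)\one$ with $0<\varepsilon\ll w$, so
that $d_0=2\varepsilon$ and $S_{2d_0}\subseteq S_R$. While the prices remain
positive, the iterates have the form $x^k=(1+a_k)I$ and $p^k=(w+b_k)\one$,
where $a_{-1}=a_0=0$, $b_0=\varepsilon$, and
\[
 b_{k+1}=b_k+\frac{2a_k-a_{k-1}}4,\qquad
 \Bigl(1+\frac{w}{4(1+a_{k+1})}\Bigr)a_{k+1}=a_k-\frac{b_{k+1}}4.
\]
For $k\le12$ this gives $a_k,b_k=O(\varepsilon)$ with absolute constants, so
the prices do remain positive. Eliminating $b_k$ shows that
$a_k=-\varepsilon(c_k+O(w))$, where
\[
 c_0=0,\qquad c_1=\tfrac14,\qquad c_{k+1}=\tfrac{15}{16}(2c_k-c_{k-1}).
\]
Rounded down, $c_1,\dots,c_{12}$ are
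\[
 0.25,\ 0.46,\ 0.64,\ 0.76,\ 0.83,\ 0.84,\ 0.80,\ 0.71,\ 0.58,\ 0.43,\ 0.25,\ 0.07.
\]
Their mean exceeds $0.55$. Hence, for small $w$,
$d_1\ge2\,\bigl|\frac1{12}\sum_{k=1}^{12}a_k\bigr|>0.55\,d_0$,
and~\eqref{eq:half} fails with $\alpha_\xi=2/3$.

\section{Conclusion}\label{sec:conclusion}
The linear convergence of PDHCG rests on one feature of Fisher markets: the
columns of an equilibrium allocation can be rescaled independently without
changing its support. This yields a comparison point that detects every price
error, uniformly over all equilibrium allocations, and it replaces the whole
passage through KKT error bounds. The resulting growth constant is explicit in
the market data, the equilibrium utilities and the Hoffman constant of the
polytope of equilibrium allocations.

\begin{thebibliography}{99}
\bibitem{ahll} Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order
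primal-dual methods for linear programming using restarts and sharpness.
Math. Program. \textbf{201}, 133--184 (2023)

\bibitem{cp} Chambolle, A., Pock, T.: A first-order primal-dual algorithm for
convex problems with applications to imaging. J. Math. Imaging Vis.
\textbf{40}, 120--145 (2011)

\bibitem{dnv} Dadush, D., Natura, B., V\'egh, L.A.: Revisiting Tardos's
framework for linear programming: faster exact solutions using approximate
solvers. arXiv:2009.04942 (2020)

\bibitem{dpsv} Devanur, N.R., Papadimitriou, C.H., Saberi, A., Vazirani, V.V.:
Market equilibrium via a primal--dual algorithm for a convex program.
J. ACM \textbf{55}(5) (2008)

\bibitem{dly} Ding, L., Lu, H., Yang, J.: On the local linear convergence of
operator splitting methods for conic programming. arXiv:2608.16054 (2026)

\bibitem{eg} Eisenberg, E., Gale, D.: Consensus of subjective probabilities:
the pari-mutuel method. Ann. Math. Statist. \textbf{30}, 165--168 (1959)

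\bibitem{fercoq} Fercoq, O.: Quadratic error bound of the smoothed gap and the
restarted averaged primal-dual hybrid gradient. Open J. Math. Optim.
\textbf{4}, article 6 (2023)

\bibitem{gk} Gao, Y., Kroer, C.: First-order methods for large-scale market
equilibrium computation. In: NeurIPS (2020). arXiv:2006.06747

\bibitem{hoffman} Hoffman, A.J.: On approximate solutions of systems of linear
inequalities. J. Res. Nat. Bur. Standards \textbf{49}, 263--265 (1952)

\bibitem{cqp} Li, H., Huang, Y., Liu, H., Ge, D., Ye, Y.: GPU-accelerated conic
quadratic programming with local linear convergence under strict
complementarity. arXiv:2608.09159 (2026)

\bibitem{source} Liu, H., Huang, Y., Li, H., Ge, D., Ye, Y.: PDHCG: a scalable
first-order method for large-scale competitive market equilibrium computation.
arXiv:2506.06258 (2025)

\bibitem{ly} Lu, H., Yang, J.: A practical and optimal first-order method for
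large-scale convex quadratic programming. arXiv:2311.07710 (2023)

\bibitem{ngk} Nan, T., Gao, Y., Kroer, C.: On the convergence of t\^atonnement
for linear Fisher markets. In: AAAI (2025). arXiv:2406.12526

\bibitem{tfc} Tran-Dinh, Q., Fercoq, O., Cevher, V.: A smooth primal-dual
optimization framework for nonsmooth composite convex minimization.
SIAM J. Optim. \textbf{28}, 96--134 (2018)

\bibitem{ye} Ye, Y.: A path to the Arrow--Debreu competitive market
equilibrium. Math. Program. \textbf{111}, 315--348 (2008)
\end{thebibliography}
\end{document}
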